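# Envelope discriminant analysis with few labels: the exact minimax error under a normal reference population with diffuse spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

An envelope discriminant subspace (ENDS) carries the Bayes rule and reduces the covariance matrix of the predictors. The second property can be exploited without labels. We determine its value when $n$ labeled observations in $\mathbb R^p$ are accompanied by $N$ reference observations, which may be unlabeled or may come from one abundant class. Suppose that the reference population is normal, and that the classes differ from it only along a fixed number of eigenvectors, whose eigenvalues are distinct points inside a diffuse spectrum. For $p\ll N\ll p^2/\log p$, the critical number of labels is $p^2/N$. When $nN/p^2\to\alpha$, we find the exact limit of the minimax error over the unknown eigenvectors. The formula holds for arbitrary class distributions of finite Fisher information on the envelope, and for all but countably many $\alpha$. It has a closed form in linear discriminant analysis and gives a sharp threshold in a quadratic example. In the two-class linear model with a one-dimensional envelope and a continuous spectral density, the maximum likelihood ENDS direction is optimal on one side of an explicit boundary and useless on the other. For sub-Gaussian reference populations with diffuse spectrum, a constant multiple of $(1+p^2/N)\log p$ labels suffices to compete with Lipschitz rules on the envelope.

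**Key Words:** Envelope Models; Imbalanced Classes; Minimax Error; Quadratic Discriminant Analysis; Semi-supervised Learning; Sufficient Dimension Reduction.

## 1 Introduction

### 1.1 Reducing and classifying with few labels

Zhang and Mai (2019) asked when dimension reduction improves classification. They proposed to look for a subspace $\mathcal S$ such that the Bayes rule depends only on the material part $P_{\mathcal S}X$, which is uncorrelated with the immaterial part $X-P_{\mathcal S}X$. They called this the weak envelope pursuit. The strong pursuit uses conditional probabilities and independence instead. For fixed $p$, they proved efficiency gains in linear and quadratic discriminant analysis (LDA and QDA). They also reported large numerical gains when the total sample size exceeds $p$ but one class has fewer than $p$ observations, a case that fixed-$p$ theory cannot describe.

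We give an exact account of this case. An envelope is spanned by eigenvectors of a covariance matrix, and a large class or an unlabeled sample is informative about them. When $p$ eigenvalues are spread over a bounded interval and $N\ll p^2$, however, individual eigenvectors cannot be estimated from such a sample. The question is how much the remaining information is worth.

For a normal reference population and a fixed envelope dimension, Theorem 1 shows that the critical number of labels is $p^2/N$, which is much smaller than $p$. It also gives the minimax error at that scale, without assuming a linear or quadratic Bayes rule. Theorem 2 determines when the estimator of Zhang and Mai attains this limit in two-class LDA with a one-dimensional envelope. Theorem 3 shows that the same number of labels, up to a logarithm, suffices under the weak pursuit with sub-Gaussian data.

### 1.2 Review of related work

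Envelopes were introduced by Cook et al. (2010) and extended to logistic regression by Cook and Zhang (2015). High-dimensional results include rates for partial least squares (Cook and Forzani, 2019) and limiting risks when the envelope is known (Kwon and Zou, 2023). Dobriban and Wager (2018), Lolas (2020) and Lu et al. (2026) study ridge and spectral shrinkage rules. Lelarge and Miolane (2019) and Azar and Nadler (2024) study semi-supervised normal mixtures with identity covariance, where unlabeled data help through their cluster structure. Our reference population has no clusters.

The closest exact results are the replica-symmetric formulas of Barbier et al. (2019) and Aubin et al. (2018) for index models. They assume a known isotropic design and a product prior, and take $n$ proportional to $p$. Our formula has the same variational form. Here, however, the covariance is unknown, $n=o(p)$, and the role of the prior is played by the posterior law of eigenvectors inside a spectrum. We know of no earlier result in this regime.

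Several ideas in the proofs are borrowed. The Cauchy profile of eigenvector overlaps is known for deformed Wigner matrices (Allez and Bouchaud, 2014; Benigni, 2020); see also Ledoit and Péché (2011). We derive the version we need by the Gaussian methods of Pastur and Shcherbina (2011). The Hamilton–Jacobi approach is due to Mourrat (2021), and we adapt the convex selection argument of Chen et al. (2022). Theorem 3 uses relative perturbation bounds in the manner of Jirak and Wahl (2020).

Section 2 describes the model, and Section 3 states the main result. Section 4 treats LDA, QDA and maximum likelihood. Section 5 treats the weak pursuit, and Section 6 is a short discussion. Proofs are in the Appendix.

## 2 The model assumptions

Let $\Sigma$ have orthonormal eigenvectors $v_1,\dots,v_u$ with eigenvalues $\lambda_1,\dots,\lambda_u$. Put
$$\Gamma=(v_1,\dots,v_u),\qquad \Omega=\operatorname{diag}(\lambda_i),\qquad Z=Z(\Gamma,X)=\Omega^{-1/2}\Gamma^TX,$$
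and let $\gamma$ be the standard normal law on $\mathbb R^u$.

The *reference sample* consists of $N$ independent $N(0,\Sigma)$ vectors. Independently of it, we observe $n$ independent copies of $(X,Y)$. Here $\Pr(Y=y)=\pi_y>0$ for $y=1,\dots,K$, and
$$X\mid(Y=y)\ \text{ has density }\ \ell_y(Z)\ \text{ with respect to } N(0,\Sigma).\tag{2.1}$$
Thus $Z$ has law $Q_y=\ell_y\gamma$ in class $y$, and the immaterial part is normal and independent of $(Z,Y)$. The subspace $\operatorname{span}(\Gamma)$ satisfies both envelope pursuits.

The model has two readings. If $\ell_1=1$, the reference sample comes from an abundant first class. Normal laws $Q_y$ then give the ENDS-LDA and ENDS-QDA models. If $\sum_y\pi_y\ell_y=1$, the reference sample is unlabeled. This covers envelope logistic regression and other links with normal predictors.

Write
$$w=p/N,\qquad D=p^2/N .$$
Except in Section 5, we let $p\to\infty$ under the following conditions.

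**(M1)** The quantities $K,u,\pi_y,\ell_y,\lambda_i$ are fixed, and the $\lambda_i$ are distinct. Each $Q_y$ has finite Fisher information relative to $\gamma$, that is, $\sqrt{\ell_y}\in H^1(\gamma)$.

**(M2)** The eigenvalues $\sigma_j$ of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and
$$\sup_t\Big|\#\{j:\sigma_j\le t\}-p\int_0^t h\Big|=o(D).$$
Here $h$ is a bounded probability density that is positive and Hölder continuous near each $\lambda_i$.

**(M3)** $w\to0$ and $D/\log p\to\infty$.

For example, (M2) holds when the immaterial eigenvalues are the quantiles of such a density.

**Definition 1.** *The minimax error is*
$$R_p=\inf_{\hat\phi}\ \sup_{O}\ \Pr{}_{O\Gamma,\,O\Sigma O^T}\{\hat\phi(X)\ne Y\},$$
*where $(X,Y)$ is a new observation, $O$ ranges over orthogonal matrices, and $\hat\phi$ ranges over all classifiers trained on the two samples.*

The classifier may use the eigenvalues and the laws $Q_y$. Hence $R_p$ is also a lower bound when these must be estimated.

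## 3 The limiting minimax error

For $q\in[0,1]^u$, let $Q_{y,q}$ be the law of $\sqrt q\,Z+\sqrt{1-q}\,G$, where $Z\sim Q_y$ and $G\sim\gamma$ are independent and operations are coordinatewise. Its density with respect to $\gamma$ is
$$T_q\ell_y(z)=\mathrm E\,\ell_y(\sqrt q\,z+\sqrt{1-q}\,G).$$
Define
$$\operatorname{err}(q)=1-\int\max_y\pi_yT_q\ell_y\,d\gamma,\qquad \Psi(q)=\sum_y\pi_y\,\mathrm{KL}(Q_{y,q}\,\|\,\gamma).$$
Then $\operatorname{err}(\mathbf 1)$ is the Bayes error, and $\operatorname{err}(0)=1-\max_y\pi_y$ is the error of guessing. With $\pi$ the usual constant, put
$$\tau_i=\pi\lambda_ih(\lambda_i),\qquad J(q)=\sum_{i=1}^u\frac{\tau_i^2q_i^2}{2(1-q_i)}\in[0,\infty].$$

**Theorem 1.** *Assume (2.1), (M1)–(M3) and $nN/p^2\to\alpha\in(0,\infty)$. If*
$$q\mapsto\alpha\Psi(q)-J(q)\tag{3.1}$$
*has a unique maximizer $q^*$, then*
$$R_p\to\operatorname{err}(q^*).$$
*The maximizer is unique for all but countably many $\alpha$.*

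**Corollary 1.** *Assume (2.1) and (M1)–(M3). If $nN/p^2\to0$, then $R_p$ tends to the error of guessing. If $nN/p^2\to\infty$, then $R_p$ tends to the Bayes error.*

The best classifier performs as if it observed each material variable with squared correlation $q_i^*$. In (3.1), the class distributions enter only through $\Psi$. The spectrum enters only through the numbers $\tau_i$, which measure the density of the log-eigenvalues at the material eigenvalues. In this regime, therefore, the benefit of an envelope depends on how crowded the spectrum is near $\lambda_i$, and not on the overall size of the immaterial variation.

## 4 Linear and quadratic discriminant analysis

### 4.1 Explicit limits

In the ENDS-LDA model, $Q_y=N(a_y,I_u)$ with $a_1=0$. Then $\Psi(q)=\frac12\sum_iq_i\sum_y\pi_ya_{yi}^2$, and for every $\alpha$ the maximizer is
$$q_i^*=1-\frac{\tau_i}{\sqrt{\tau_i^2+s_i}},\qquad s_i=\alpha\sum_y\pi_ya_{yi}^2.\tag{4.1}$$
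The limiting error is the Bayes error for the means $\sqrt{q^*}a_y$. When $s_i$ is large, $1-q_i^*$ is of order $p/\sqrt{nN}$. The effective sample size is thus the geometric mean of the two sample sizes.

In the ENDS-QDA model, $Q_y=N(a_y,V_y)$, and $\Psi$ is again a sum of normal divergences. As an example, take $u=1$, $\pi_1=\pi_2=1/2$, $Q_1=\gamma$ and $Q_2=N(0,1+\theta)$ with $\theta>-1$. A positive stationary point of (3.1) solves
$$\alpha\pi_2\theta^2=\tau_1^2\,\frac{(2-q)(1+\theta q)}{(1-q)^2}.$$
The right side increases from $2\tau_1^2$ to infinity. Hence $\lim R_p<1/2$ if and only if $\alpha\p_2\theta^2>2\tau_1^2$, where $\p_2=\pi_2$.

### 4.2 MLE under the ENDS-LDA model

For the rest of this section, let $K=2$, $Q_1=\gamma$, $Q_2=N(a,I_u)$ with $a\neq0$, and $nN/p^2\to\alpha\in(0,\infty)$. The reference observations are counted in class 1. Let $n_2$ be the size of class 2, and let $S$ and $S_X$ be the pooled within-class and total sample covariance matrices.

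For $u=1$, the estimator of Zhang and Mai (2019, equation (3.7)) is the global minimizer
$$\hat v=\arg\min_{|g|=1}\{\log(g^TS_X^{-1}g)+\log(g^TSg)\}.$$

**Theorem 2.** *In this setting, assume (M1)–(M3), $u=1$, and that $h$ is continuous on $\mathbb R$. Put $s=\alpha\pi_2a^2$ and $\tau_{\max}=\max_c\pi ch(c)$.*

1. *If $s>\tau_{\max}^2-\tau_1^2$, then $(\hat v^Tv_1)^2\to q^*$ in probability. The best rule based on $\hat v^TX$ attains the limiting minimax error.*
2. *If $s<\tau_{\max}^2-\tau_1^2$, then $\hat v^Tv_1\to0$ in probability. No rule based on $\hat v^TX$ is asymptotically better than guessing.*

In the second case, the likelihood prefers noise in a crowded part of the spectrum to the true envelope. The loss can be nearly total: just below the boundary, $q^*$ is about $1-\tau_1/\tau_{\max}$, which may be close to one.

### 4.3 An adaptive rule

Blockwise James–Stein shrinkage, as in Cai (1999), avoids this failure. Order the eigenvectors of $S$ by eigenvalue, and divide them into consecutive blocks $B$ of sizes $d_B\in[d,2d]$, where $d=\lceil(n\log p)^{1/2}\rceil$. Let $x_B$ be the projection of $S^{-1/2}(\bar X_2-\bar X_1)$ on block $B$. Put $\varrho=(\log p/n)^{1/4}+w^{1/2}$ and
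$$\hat\theta=\sum_B\Big(1-\frac{d_B}{n_2|x_B|^2}\Big)x_B\,\mathbf 1\{n_2|x_B|^2\ge(1+\sqrt\varrho)d_B\}.$$

**Proposition 1.** *In the two-class setting of Section 4.2, assume (M1)–(M3) with any fixed $u$. The rule that chooses class 2 when*
$$\hat\theta^TS^{-1/2}(X-\bar X_1)>|\hat\theta|^2/2+\log(\pi_1/\pi_2)$$
*has error tending to $\operatorname{err}(q^*)$.*

This rule needs one eigendecomposition. It uses no knowledge of $u$, $a$ or the spectrum.

## 5 The weak envelope pursuit

We now drop (2.1) and (M1)–(M3). Fix $\kappa\ge1$, let $p\ge2$, and put $D_+=(1+p^2/N)\log p$. The two samples are independent, each is i.i.d., and the following conditions hold.

* A reference observation $x$ has mean zero and covariance $\Sigma$, and $\|a^Tx\|_{\psi_2}\le\kappa(a^T\Sigma a)^{1/2}$ for all $a$.
* The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. An interval of length $t$ contains at most $\kappa(pt+D_+)$ of them.
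* The labeled observations satisfy $\mathrm EXX^T\preceq\kappa I$.

Let $\Gamma$ be an orthonormal basis of any $u$-dimensional reducing subspace of $\Sigma$. Let $R_L$ be the infimum of $\mathrm E\{1-g_Y(\Gamma^TX)\}$ over maps $g$ from $\mathbb R^u$ to the probability simplex with $L$-Lipschitz components.

**Theorem 3.** *Under these conditions, for every $\epsilon>0$ there are a constant $C=C(\kappa,u,K,L,\epsilon)$ and a classifier, not using $\Sigma$ or $\Gamma$, whose error is at most $R_L+\epsilon$ whenever $n\ge CD_+$.*

When the reference sample is unlabeled, the weak pursuit says that the Bayes rule is a function of $\Gamma^TX$ for such a $\Gamma$. For a fixed law of $(\Gamma^TX,Y)$, the risk $R_L$ then decreases to the Bayes error as $L\to\infty$. By Corollary 1, the number of labels in Theorem 3 is optimal up to the logarithm throughout the range (M3).

## 6 Discussion

In the model studied here, an envelope converts reference observations into labels at an exact rate, and maximum likelihood does not always achieve that rate.

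Three restrictions should be kept in mind. The exact formula needs a normal reference population and a fixed number of distinct material eigenvalues. The rule that attains it in general is a Bayes rule using the spectrum and the laws $Q_y$; we give an adaptive polynomial-time rule only for two-class LDA. Finally, the classifier in Theorem 3 searches over $\exp(CD_+)$ candidates, a number that is polynomial in $p$ when $N\ge p^2$.

# Appendix

Constants $C$ do not depend on $p$. In Appendices A, B and D, $v$ is a material eigenvector, and $\lambda$ and $\tau$ are the corresponding constants. We write $h_0=h(\lambda)$ and
$$\rho(x)=\frac{\lambda\tau}{\pi(x^2+\lambda^2\tau^2)}.$$
We use the standard bound $\mathrm E\|S-\Sigma\|^2=O(w)$ for a normal sample covariance matrix.

## A The sample eigenvectors

Let $S=N^{-1}\sum x_ix_i^T$ be computed from the reference sample, with eigenpairs $(\hat\sigma_j,\hat u_j)$. Given a center $\lambda_p$, define
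$$\nu=D^{-1}\sum_j\delta_{(\hat\sigma_j-\lambda_p)/w},\qquad \mu=\sum_j(v^T\hat u_j)^2\,\delta_{(\hat\sigma_j-\lambda_p)/w}.$$

**Lemma 1.**

*(a) For some nonrandom $\lambda_p=\lambda+O(w)$, we have $\nu\to h_0\,dx$ vaguely and $\mu\to\rho\,dx$ weakly, in probability. Also $\int(1+x^2)^{-1}d\nu=O_P(1)$.*

*(b) Project the data on the population eigenvectors with $|\sigma_j-\lambda|\le Lw$, and take $\lambda_p=\lambda$. If $L\to\infty$ slowly enough, then the conclusions of (a) hold for the projected data. Moreover, let $\delta=L^{-6}$ and $I=[x,x+\delta)$. Uniformly for bounded $x$,*
$$\nu(I)/\delta=h_0+o_P(1),\qquad \mu(I)/\delta=\rho(x)+o_P(1),\qquad \mathrm E\{\mu(I)/\delta\}^2\le C.$$

*(c) If $h$ is continuous, then $p^{-1}\operatorname{Im}\operatorname{tr}(S-c-iyw)^{-1}=\pi h(c)+o_P(1)$, uniformly for $c$ and $y$ in compact subsets of $(0,\infty)$.*

*Proof.* We treat the full and projected data together, and write $p'\le p$ for the dimension. Let $z=c+i\eta$ with $\eta=yw$, where $c$ and $y$ lie in fixed compact subsets of $(0,\infty)$. Put
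$$G=(S-z)^{-1},\qquad \hat m=p^{-1}\operatorname{tr}G,\qquad g=N^{-1}\operatorname{tr}(SG)=p'/N+wz\hat m,\qquad \bar g=\mathrm Eg.$$
Gaussian integration by parts gives $\mathrm E(SG)=\Sigma\,\mathrm E\{(1-g)G\}-N^{-1}\Sigma\,\mathrm E(SG^2)$. With $M=\{(1-\bar g)\Sigma-z\}^{-1}$, this becomes
$$\mathrm EG=M+M\Sigma\,\mathrm E\{(g-\bar g)G\}+N^{-1}M\Sigma\,\mathrm E(SG^2).\tag{A.1}$$

Since $\operatorname{Im}\bar g\ge0$, we have $\|M\|\le1/\eta$. By (M2), an interval of length $t\ge\eta$ contains at most $Cpt$ eigenvalues. Hence
$$\|M\|_F^2\le Cp/\eta,\qquad \operatorname{Im}\operatorname{tr}M\le Cp,\qquad |\operatorname{tr}M|\le Cp\log(1/w).$$
Indeed, if $1-\operatorname{Re}\bar g$ is below a small constant, all denominators are bounded away from zero. Otherwise, sum over intervals of length $\eta+\operatorname{Im}\bar g$.

As functions of the underlying standard normal variables,
$$|\nabla\hat m|^2\le\frac{C\operatorname{tr}(S|G|^4)}{p^2N}\le\frac{C\operatorname{Im}\hat m}{D^2},\qquad |\nabla(w\,v^TGv)|^2\le\frac CD.\tag{A.2}$$
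Put $H=\mathrm E\operatorname{Im}\hat m$, so that $\mathrm E\|G\|_F^2=pH/\eta$. Take traces in (A.1), and use the Poincaré and Cauchy–Schwarz inequalities together with $\|SG\|\le C/\eta$. This gives
$$|\mathrm E\hat m-p^{-1}\operatorname{tr}M|\le C(1+H)/D.$$
Taking imaginary parts shows that $H\le C$. It follows that $\bar g=O(w\log(1/w))$.

Let $\zeta=z/(1-\bar g)$ and $m_\Sigma(\zeta)=p^{-1}\operatorname{tr}(\Sigma-\zeta)^{-1}$. Then $\operatorname{Im}\zeta\ge\eta/2$ and $\zeta-c=O(w\log(1/w))$. From (A.1) and (A.2),
$$\zeta=z+\frac{cp'}N+c^2w\,m_\Sigma(\zeta)+o(w),\qquad \hat m=m_\Sigma(\zeta)+o(1),\qquad w\,v^TGv=\frac{w}{\lambda-\zeta}+o(1).\tag{A.3}$$
The last two errors are in $L^2$, and all three are uniform in $z$.

For the full data, integration by parts and (M2) give $m_\Sigma(\zeta)=\int h(t)(t-\zeta)^{-1}dt+o(1)$. By Hölder continuity, the integral tends to $k_0+i\pi h_0$ as $\zeta\to\lambda$, for some real $k_0$. Take $\lambda_p=\lambda-w(\lambda+\lambda^2k_0)$ and $z=\lambda_p+w\tilde z$. Then
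$$\operatorname{Im}\hat m\to\pi h_0,\qquad w\,v^TGv+(\tilde z+i\lambda\tau)^{-1}\to0.\tag{A.4}$$
Here $\hat m$ and $w\,v^TGv$ are the Stieltjes transforms of $\nu$ and $\mu$ at $\tilde z$. The continuity theorem proves (a).

For the projected data with $L$ fixed, $p'/N=o(w)$ and
$$m_\Sigma(\zeta)=h_0\int_{-L}^L(t-\tilde\zeta)^{-1}dt+o(1),\qquad \tilde\zeta=(\zeta-\lambda)/w.$$
By a diagonal argument, this and (A.3) remain true when $L\to\infty$ slowly, uniformly on $|\tilde z|\le\sqrt L$, $\operatorname{Im}\tilde z\ge L^{-7}$. On that set the integral is $O(\log L)$. So (A.3) gives $\tilde\zeta=o(L)$, and then $m_\Sigma(\zeta)\to i\pi h_0$. Thus (A.4) holds uniformly there. Apply the continuity theorem at scale one, and again after rescaling by $\delta$ about any bounded sequence $x$. The bound $\mu(I)/\delta\le2\operatorname{Im}(w\,v^TGv)$ at $\tilde z=x+i\delta$ completes (b).

For (c), equation (A.3) gives $\mathrm E\operatorname{Im}\hat m=\pi h(c)+o(1)$ uniformly. By (A.2), $(\operatorname{Im}\hat m)^{1/2}$ is $C/D$-Lipschitz. Apply Gaussian concentration on a grid of mesh $\epsilon w$, which has $O(p)$ points. Between grid points, $\operatorname{Im}\hat m$ changes by a factor $1+O(\epsilon)$. ∎

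## B Estimating an eigenvector from a normal observation

From now on, give $O$ the Haar distribution. For $s\in[0,\infty)^u$, introduce the auxiliary observations
$$\xi_i(s_i)=s_iD\,v_i+W_i(s_iD),$$
where the $W_i$ are independent standard Brownian motions in $\mathbb R^p$.

**Lemma 2.** *Let $b_i$ be the posterior mean of $v_i$ given the reference sample and $\xi_1(s_1),\dots,\xi_u(s_u)$, where all $s_i>0$. Then $|b_i|^2\to1-\tau_i/\sqrt{\tau_i^2+s_i}$ in probability.*

*Proof.* Drop the index $i$, and put $m=\xi/D$ and $T=(S-\lambda_p)/w$. Define
$$k(x)=\frac{s\rho(x)}{s\rho(x)+h_0}=\frac{s\lambda^2}{x^2+\lambda^2(\tau^2+s)},\qquad q_s=\int k\rho=1-\frac{\tau}{\sqrt{\tau^2+s}}.$$

*Lower bound.* The noise in $m$ is independent of $S$. Lemma 1(a) therefore gives, in probability,
$$v^Tk(T)m\to sq_s,\qquad |k(T)m|^2\to s\int k^2(s\rho+h_0)=s^2q_s.\tag{B.1}$$
The unit vector $\hat e$ in the direction of $k(T)m$ thus satisfies $\hat e^Tv\to\sqrt{q_s}$. Taking posterior expectations gives $|b|^2\ge q_s-o_P(1)$. It remains to prove that $\mathrm E|b|^2\le q_s+o(1)$.

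*A convexity inequality.* Reveal the $u$ subspaces of Lemma 1(b), and the restriction of $\Sigma$ to their orthogonal complement. This can only increase $\mathrm E|b|^2$. The prior and the likelihood then factor over these subspaces, so we work in the one containing $v$. There $\mathrm E|m|^2\le CL$.

The function
$$(S,\xi)\mapsto\log\int\exp\{-N\operatorname{tr}(O\Sigma^{-1}O^TS)/2+\xi^TOv\}\,dO$$
is convex and orthogonally invariant. Put $B=\{\mathrm E(\Sigma^{-1}\mid\text{data})-\lambda^{-1}I\}/w$, so that $\|B\|\le CL$. The supporting hyperplane inequality gives
$$\operatorname{tr}\{B(RTR^T-T)\}\ge2b^T(Rm-m)$$
for every orthogonal $R$. Differentiating at $R=I$, and taking $R=I-2ee^T$ for a unit vector $e$, we obtain
$$TB-BT=mb^T-bm^T,\qquad e^TB(T-e^TTe)e\le(b^Te)(m^Te).\tag{B.2}$$

*The posterior mean is nearly a spectral filter.* Fix $L_0$, and cover $[-L_0,L_0]$ by consecutive bins of length $\delta=L^{-6}$. Let $P_j$ be the spectral projection of $T$ for bin $j$, and put $E_j=|P_jb|^2+|P_jm|^2$. For a nonempty bin, let $\beta_j^-$ and $\beta_j^+$ be the extreme eigenvalues of $B$ compressed to the range of $P_j$.

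Let $j-j'\ge j_0=\lceil\delta^{-1/2}\rceil+1$. In (B.2), take $e=(e_{j'}+e_j)/\sqrt2$, where $e_{j'}$ attains $\beta_{j'}^-$ and $e_j$ attains $\beta_j^+$. The left side of the inequality is
$$(e_j^TTe_j-e_{j'}^TTe_{j'})(\beta_j^+-\beta_{j'}^-)/4+O(L\delta),$$
and the first factor is at least $\sqrt\delta$. Hence
$$\beta_j^+-\beta_{j'}^-\le C\delta^{-1/2}(L\delta+E_{j'}+E_j).$$
Sum over successive nonempty bins in each residue class modulo $j_0$. Each class leaves end terms of size at most $2\|B\|$, so
$$\sum_j(\beta_j^+-\beta_j^-)\le C\delta^{-1/2}(L+|m|^2).$$

Let $r_j$ be the part of $P_jb$ orthogonal to $P_jm$. Compressing the identity in (B.2) to bin $j$ gives $|r_j||P_jm|\le2\delta(\beta_j^+-\beta_j^-)$. Therefore $\mathrm E\sum_j|r_j||P_jm|=O(L^{-2})$. Since $r_j$ is a function of the data,
$$\mathrm E\sum_j|r_j|^2=\mathrm E\sum_jr_j^Tv\le L\,\mathrm E\sum_j|r_j||P_jm|+\Big(\mathrm E\sum_j|P_jv|^2\,\mathbf 1\{|P_jv|>L|P_jm|\}\Big)^{1/2}.$$
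For a bin at $x$, Lemma 1(b) gives
$$|P_jm|^2/\delta=s^2\rho(x)+sh_0+o_P(1),\qquad v^TP_jm/\delta=s\rho(x)+o_P(1),$$
and $|P_jv|^2/\delta$ is bounded in $L^2$. These statements are uniform over the $O(1/\delta)$ bins. Thus $\mathrm E\sum_j|r_j|^2\to0$.

Jensen's inequality, applied to the remaining components of $b$, now gives
$$\mathrm E|b|^2\le\mathrm E\sum_j\frac{(v^TP_jm)^2}{|P_jm|^2}+\mathrm E\,\mu(|x|>L_0)+o(1)\ \longrightarrow\ \int_{-L_0}^{L_0}k\rho+\int_{|x|>L_0}\rho.$$
Let $L_0\to\infty$. ∎

## C Proofs of Theorem 1 and Corollary 1

### C.1 The variational problem

The logarithmic Sobolev inequality gives $\Psi(\mathbf 1)<\infty$, so each $Q_y$ has finite second moments. The map $q\mapsto T_q\ell_y$ is continuous in $L^1(\gamma)$, so $\operatorname{err}$ is continuous. De Bruijn's identity gives
$$\partial_i\Psi(q)=\frac12\sum_y\pi_y\int\frac{(T_q\partial_i\ell_y)^2}{T_q\ell_y}\,d\gamma.$$
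The integrand is at most $T_q\{(\partial_i\ell_y)^2/\ell_y\}$, and hence $\Psi\in C^1([0,1]^u)$.

By Jensen's inequality and $T_qT_{q'}=T_{qq'}$, each $\partial_i\Psi$ is nondecreasing in every coordinate. So (3.1) is supermodular, and the coordinatewise maximum of two maximizers is a maximizer.

The maximum value of (3.1) is convex in $\alpha$, and thus differentiable outside a countable set. At a point of differentiability, all maximizers have the same value of $\Psi$, and so the same value of $J$. Since $J$ is strictly increasing in each coordinate, the maximizer is then unique.

### C.2 An enlarged experiment

The Bayes rule for the Haar prior is equivariant and has constant risk. Hence $R_p$ is its Bayes risk, which is nonincreasing in $n$ and $N$.

Let $\mathcal F=\mathcal F_{t,s}$ be generated by the reference sample, the first $\lfloor tD\rfloor$ labeled observations, and the paths $\xi_i$ up to $s_i$. Put
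$$b_i=\mathrm E(v_i\mid\mathcal F),\qquad C_{ij}=\operatorname{cov}(v_i,v_j\mid\mathcal F),\qquad q_p(t,s)=(|b_1|^2,\dots,|b_u|^2),$$
$$\Lambda_t(s)=\log\int\exp\sum_i\{v_i'^T\xi_i(s_i)-s_iD/2\}\,\Pr(d\Gamma'\mid\mathcal F_{t,0}).$$
We use two standard filtering identities, which follow from Itô's formula and hold for every prior (see Guo et al., 2005, for the Gaussian channel):
$$d\Lambda_t=\tfrac12D|b_i|^2ds_i+d\mathcal M,\qquad \partial_{s_j}\mathrm E|b_i|^2=D\,\mathrm E\|C_{ij}\|_F^2.\tag{C.1}$$
In the first, only $s_i$ varies, and $\mathcal M$ is a martingale with quadratic variation at most $Ds_i$. The second shows that $\mathrm E\|C_{ii}\|_F^2\to0$ in $L^1_{\rm loc}(dt\,ds)$. It also shows that $\mathrm E\Lambda_t$ is convex in $s$, because $(\|C_{ij}\|_F^2)_{ij}$ is a Gram matrix.

Let $x^0$ be a further reference observation, and consider the conditional mutual information
$$\varepsilon(t,s)=I(\Gamma;x^0\mid\mathcal F_{t,s}).$$
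We first arrange that it is small, by a covering argument as in Yang and Barron (1999).

The frames $\Gamma$ have a $\sqrt w$-net of logarithmic size $Cp\log(1/w)$. A rotation $R$ with $\|R-I\|_F\le C\sqrt w$ moves $\Gamma$ to a net point $\Gamma_0$. It also maps the conditional prior of $\Sigma$ given $\Gamma$ to that given $\Gamma_0$. Compare the data with data in which all predictors are $N(0,R\Sigma R^T)$, the labels are independent of them, and the $\xi_i$ are pure noise. The divergence is $O(w)$ per reference observation, $O(1)$ per labeled observation, and $D|s|_1/2$ for the $\xi_i$. By convexity of the divergence, with up to $2N$ reference observations,
$$I(\Gamma;\text{data})\le Cp\log(1/w)+CD(t+|s|_1).$$

Put $\chi=\{w\log(1/w)\}^{1/2}\to0$. Apply the chain rule to the reference observations, and integrate against $e^{-t-|s|_1}dt\,ds$. Each of the ranges $[(1-\chi)N,N]$ and $[N,(1+\chi)N]$ then contains a sample size for which
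$$\varepsilon\to0\quad\text{in }L^1_{\rm loc}(dt\,ds).\tag{C.2}$$
The assumptions and the value of $\alpha$ are the same for these sample sizes. By monotonicity in $N$, we may assume (C.2).

### C.3 One more labeled observation

Let $r(x)$ and $r(x\mid\Gamma)$ be the densities of $x^0$ given $\mathcal F$ and given $(\mathcal F,\Gamma)$. Put
$$V(\Gamma,x)=\frac{r(x\mid\Gamma)}{r(x)},\qquad U_y(x)=\mathrm E\{\ell_y(Z(\Gamma,x^0))\mid\mathcal F,x^0=x\}.$$
The predictive density in class $y$ is $U_yr$ given $\mathcal F$, and $\ell_y(Z)Vr$ given $(\mathcal F,\Gamma)$. Let $(X,Y)$ be a new labeled observation.

**Lemma 3.** *The variables $\log U_Y(X)$ are uniformly integrable, and $\mathrm E|\log V(\Gamma,X)|\le C(1+\varepsilon)$. Along any sequence $(t,s)$ on which $\varepsilon\to0$ and all $\mathrm E\|C_{ii}\|_F^2\to0$:*

1. *the Bayes error given $\mathcal F$ is $\operatorname{err}(q_p)+o_P(1)$;*
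2. *$\mathrm E\{\log U_Y(X)\mid\mathcal F\}=\Psi(q_p)+o_P(1)$;*
3. *$\mathrm E|\log V(\Gamma,X)|\to0$.*

*Proof.* Given $\mathcal F$, the vector $Z^0=Z(\Gamma,x^0)$ has law $\gamma$, and $U_y(x^0)$ is a conditional expectation of $\ell_y(Z^0)$. So $U_y\log U_y$ is uniformly integrable under $r$. Also $\Pr\{\log U_Y(X)<-c\}\le e^{-c}$. This proves the uniform integrability of $\log U_Y(X)$.

For statements 1 and 2, it suffices to compare two laws: the conditional law of $(U_y(x^0))_y$ given $\mathcal F$, and the law of $(T_{q_p}\ell_y(G))_y$. We show that their Wasserstein-1 distance is $o_P(1)$. Both constructions are $L^1$ contractions of $\ell_y$, so we may replace $\ell_y$ by a bounded Lipschitz function $\varphi$.

By Pinsker's inequality, $U_y(x^0)$ is then within $C\sqrt\varepsilon$ in $L^1$ of
$$\tilde U=\int\varphi(Z(\Gamma',x^0))\Pr(d\Gamma'\mid\mathcal F).$$
Draw $\Gamma'$ and $\Gamma''$ from the posterior, independently of each other and of $(\Sigma,x^0)$. Put
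$$Z'=Z(\Gamma',x^0),\qquad Z''=Z(\Gamma'',x^0),\qquad \omega_i=b_i^Tx^0/\sqrt{\lambda_i}.$$
These variables are jointly normal given $\mathcal F$, $\Sigma$ and the two draws.

Every posterior draw of $\Sigma$ is within $o_P(1)$ of $S$. Hence $\Sigma v_i'=\lambda_iv_i'+o_P(1)$, and the same holds for $v_i''$ and $b_i$. Since the $\lambda_i$ are distinct, inner products with different indices tend to zero. Since $\|C_{ii}\|_F\to0$, both $v_i'^Tv_i''$ and $v_i'^Tb_i$ equal $|b_i|^2+o_P(1)$.

Thus $(\omega,Z',Z'')$ has, up to $o_P(1)$, the covariance of a triple in which $\omega\sim N(0,\operatorname{diag}q_p)$, and $Z'-\omega$ and $Z''-\omega$ are independent $N(0,I-\operatorname{diag}q_p)$ vectors independent of $\omega$. With $\bar\varphi(\omega)=\mathrm E_G\,\varphi(\omega+\sqrt{1-q_p}\,G)$, it follows that
$$\mathrm E\{\tilde U-\bar\varphi(\omega)\}^2=\mathrm E\big[\{\varphi(Z')-\bar\varphi(\omega)\}\{\varphi(Z'')-\bar\varphi(\omega)\}\big]\to0.$$
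This proves statements 1 and 2.

Pinsker's inequality also gives $\mathrm E|\log V(\Gamma,x^0)|\le\varepsilon+\sqrt{2\varepsilon}$. Changing the measure by the integrable density $\ell_y(Z^0)$ shows that $\log V(\Gamma,X)\to0$ in probability. It remains to bound the tails.

Couple the observations by $X=x^0+\Gamma\Omega^{1/2}(Z-Z^0)$. Since $r$ is a mixture of centered normal densities, $\log r(x)+C|x|^2$ is convex. Moreover $\nabla\log r(x^0)=-Ax^0$, where $A=\mathrm E(\Sigma^{-1}\mid\mathcal F,x^0)$. Therefore
$$\log V(\Gamma,X)\le\log V(\Gamma,x^0)+C\big(|Z|^2+|Z^0|^2+|Z-Z^0|\,|\Gamma^TAx^0|\big).$$
The bounded matrix $A$ is a symmetric function of the $N+1$ reference observations. By exchangeability,
$$\mathrm E|\Gamma^TAx^0|^2=\mathrm E\operatorname{tr}(\Gamma^TAS_{N+1}A\Gamma)\le C,$$
where $S_{N+1}$ is their sample covariance. So the term in parentheses is uniformly integrable.

For the lower tail, write $\log V=\log(\ell_YV/U_Y)-\log\ell_Y+\log U_Y$. The first and last terms are log likelihood ratios and have exponential lower tails. The middle term has a fixed integrable law. This proves statement 3 and the bound $C(1+\varepsilon)$. ∎

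### C.4 The limit equation

Let $\iota(t,s)$ be the log density of $\Pr(d\Gamma\mid\mathcal F_{t,s})$ with respect to $\Pr(d\Gamma\mid\mathcal F_{0,0})$, evaluated at the true $\Gamma$. Define the random function
$$f_p(t,s)=\frac1D\Big[\sum_{j\le tD}\log\ell_{Y_j}(Z_j)+\sum_i\{v_i^T\xi_i(s_i)-s_iD/2\}-\iota(t,s)\Big].$$
By Bayes' formula, $f_p(t,s)=f_p(t,0)+\Lambda_t(s)/D$, and a new labeled observation adds $(\log U_Y-\log V)/D$ to $f_p$.

Lemma 2 and (C.1) show that $f_p(0,s)$ converges in $L^1$ to
$$\psi(s)=\sum_i\Big(\frac{s_i}2-\tau_i\sqrt{\tau_i^2+s_i}+\tau_i^2\Big).$$
Direct calculation gives $\sup_{s\ge0}\{s^Tq/2-\psi(s)\}=J(q)$. By Lemma 3, (C.2) and the law of large numbers for uniformly integrable martingale differences,
$$f_p(t,s)=\psi(s)+\int_0^t\Psi(q_p(t',s))\,dt'+o(1).\tag{C.3}$$
The error tends to zero in $L^1(\Pr\otimes\,dt\,ds)$ on bounded sets.

Each $b_i$ is a bounded martingale in every coordinate of $(t,s)$. Hence a translation of size $c$ changes $q_p$ by $O(\sqrt c)$ in expected $L^1$ norm on a bounded set. By the Kolmogorov–Riesz criterion, $q_p$ is tight in $L^1_{\rm loc}$.

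Let $q$ be any subsequential limit in law. By (C.3), $f_p$ converges jointly with it. By (C.1), the limit $f$ is almost surely Lipschitz and satisfies
$$f(0,\cdot)=\psi,\qquad \partial_tf=\Psi(q),\qquad \nabla_sf=q/2\quad\text{almost everywhere}.\tag{C.4}$$
We have not shown that $f_p$ concentrates, so $f$ may be random at this stage.

*Convexity in $s$.* Put $\bar\Lambda(s)=\mathrm E\{\Lambda_t(s)\mid\mathcal F_{t,0},\Gamma\}$. The Poincaré inequality gives $\mathrm E(\Lambda_t-\bar\Lambda)^2\le D|s|_1$.

Let $E$ be an event determined by $(\mathcal F_{t,0},\Gamma)$, and define $\Lambda^E_t$ using the posterior conditioned on $E$. On $E$,
$$\Lambda_t=\Lambda_t^E+\log\Pr(E\mid\mathcal F_{t,0})-\log\Pr(E\mid\mathcal F_{t,s}).$$
The function $\mathrm E(\mathbf 1_E\Lambda_t^E)$ is convex in $s$, and $0\le-x\log x\le1$ on $[0,1]$. So $\mathrm E(\mathbf 1_E\bar\Lambda)$ is within one of a convex function.

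For given $s$ and $s'$, take $E$ to be the event on which $\bar\Lambda$ violates midpoint convexity. Then
$$\mathrm E\Big[\bar\Lambda\Big(\frac{s+s'}2\Big)-\frac{\bar\Lambda(s)+\bar\Lambda(s')}2\Big]_+\le2.$$
Dividing by $D$ and passing to the limit shows that $f$ is almost surely convex in $s$.

*Joint convexity.* The matrix measure $\mathcal H=\nabla_s^2f$ is locally finite and positive semidefinite. Since $\partial_tq=2\nabla_s\{\Psi(q)\}$ and $\Psi$ is Lipschitz, $q$ has locally bounded variation in $(t,s)$.

We use Vol'pert's chain rule (Ambrosio et al., 2000, Theorem 3.96). If $q$ has bounded variation and $\Psi$ is $C^1$ with bounded gradient, then the derivative measures satisfy $\nabla\{\Psi(q)\}=\sum_ic_i\nabla q_i$ for a bounded Borel vector $c$. This vector is $\nabla\Psi(q)$ off the jump set, and the average of $\nabla\Psi$ across the jump on it. By (C.4), the full Hessian of $f$ is therefore
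$$\begin{pmatrix}4c^T\mathcal Hc&2c^T\mathcal H\\2\mathcal Hc&\mathcal H\end{pmatrix}\succeq0.$$
Thus $f$ is jointly convex.

### C.5 Identifying the limit

Take a point where $f$ is differentiable and (C.4) holds. The supporting hyperplane there lies below $f(0,s')=\psi(s')$ for every $s'$. With $q=q(t,s)$, this gives
$$f(t,s)\le t\Psi(q)+s^Tq/2-J(q).$$

Conversely, given $q^0\in(0,1)^u$, choose $s^0$ with $2\nabla\psi(s^0)=q^0$. Approach $(0,s^0)$ through points of the preceding kind. Any limit $(\Psi(q'),q'/2)$ of their gradients is a subgradient of $f$ at $(0,s^0)$. Since $\psi$ is differentiable, $q'=q^0$. Hence, for all $(t,s)$,
$$f(t,s)\ge t\Psi(q^0)+s^Tq^0/2-J(q^0).$$
So, almost surely and for almost every $(t,s)$, the vector $q(t,s)$ maximizes $t\Psi(q)+s^Tq/2-J(q)$. All such maximizers tend to $q^*$ as $(t,s)\to(\alpha,0)$.

It remains to remove the auxiliary observations. Let $R_p(t,s)$ be the Bayes risk given $\mathcal F_{t,s}$. By Lemma 3,
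$$R_p(t,s)-\mathrm E\operatorname{err}(q_p(t,s))\to0\quad\text{in }L^1_{\rm loc}.$$
Pinsker's inequality bounds $\{R_p(t,0)-R_p(t,s)\}^2$ by twice the mutual information, given $\mathcal F_{t,0}$, between $\xi$ and the next labeled observation. By the chain rule, these informations sum to at most $I(\Gamma;\xi)\le D|s|_1/2$.

Now average over $s\in[0,c^2]^u$, and over $t\in[\alpha-2c,\alpha-c]$ or $t\in[\alpha+c,\alpha+2c]$. The averages of $R_p(t,0)$ and $R_p(t,s)$ differ by $O(\sqrt c)$. By monotonicity in $n$, the two averages of $R_p(t,0)$ enclose $R_p$. Letting $p\to\infty$ and then $c\to0$ proves Theorem 1. ∎

*Proof of Corollary 1.* Since $J(q^*)\le\alpha\Psi(\mathbf 1)$, we have $q^*\to0$ as $\alpha\to0$. As $\alpha\to\infty$, we have $\Psi(q^*)\to\Psi(\mathbf 1)$. Apply Pinsker's inequality to the densities $\ell_y(\sqrt qG+\sqrt{1-q}G')$ and $T_q\ell_y(G)$ with respect to $\gamma\otimes\gamma$. It gives
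$$\operatorname{err}(q)-\operatorname{err}(\mathbf 1)\le\sqrt{2\{\Psi(\mathbf 1)-\Psi(q)\}}.$$
Both claims now follow from monotonicity in $n$. ∎

## D Proofs for Section 4

Condition on the class sizes. Rescale $S$ and $S_X$ so that $S$ is unbiased. Then $S$ is a normal sample covariance matrix with $N(1+o(1))$ degrees of freedom, so Lemma 1 applies. It is independent of $\hat\delta=\bar X_2-\bar X_1$, which is normal with mean $\Gamma\Omega^{1/2}a$ and covariance $\{1+O(w^2)\}\Sigma/n_2$.

*Proof of Theorem 2.* The Sherman–Morrison formula gives
$$S_X^{-1}=S^{-1}-\vartheta S^{-1}\hat\delta\hat\delta^TS^{-1},\qquad \vartheta=(n_2/N)\{1+o_P(1)\}.$$
We use the identity $2\sqrt{xx'}=\min_{c>0}(x/c+cx')$. It shows that $\hat v$ is a bottom eigenvector of
$$S/c+cS_X^{-1}-2I=(S-c)^2(cS)^{-1}-c\vartheta S^{-1}\hat\delta\hat\delta^TS^{-1}\tag{D.1}$$
at a value $\hat c$ that minimizes the bottom eigenvalue. With probability tending to one, $\hat c$ lies in a fixed compact subset of $(0,\infty)$.

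The number $-t^2w^2$ is an eigenvalue of (D.1) exactly when
$$F(c,t):=\vartheta c^2\,\hat\delta^TS^{-1}\{(S-c)^2+t^2w^2cS\}^{-1}\hat\delta=1.$$
Its eigenvector is proportional to $\{(S-c)^2+t^2w^2cS\}^{-1}\hat\delta$. The function $F$ decreases in $t$, and $\hat c$ maximizes the root.

Put $x=(c-\lambda_p)/w$. We claim that, uniformly for $c$ and $t$ in compact subsets of $(0,\infty)$,
$$F(c,t)=\frac{\pi ch(c)}t+\frac{s(t+\tau)}{t\{(x/\lambda)^2+(t+\tau)^2\}}+o_P(1).\tag{D.2}$$
Replacing $t^2w^2cS$ by $t^2w^2c^2$ changes $F$ by a factor $1+O(w)$. The conditional mean of $F$ given $S$ then has a noise part and a signal part. Lemma 1(c) gives the first term of (D.2), and Lemma 1(a) gives the second. Conditional deviations of size $\epsilon$ have probability at most $2e^{-c_\epsilon n}$, by the Bernstein inequality for normal quadratic forms. A grid as in the proof of Lemma 1(c) makes the bound uniform.

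At $x=0$, the limiting root is $t_*=\sqrt{\tau^2+s}$. Suppose that $t_*>\tau_{\max}$. By (D.2), $F(c,t_*)$ is bounded away from one from below when $|x|\ge\epsilon$. So the maximizing pair $(x,t)$ tends to $(0,t_*)$. The eigenvector is then proportional to $k(T)\hat\delta$ up to relative error $o_P(1)$. The calculation (B.1) gives $(\hat v^Tv)^2\to q_s=q^*$.

Because the bottom eigenvalue is negative, (D.1) also gives
$$|(S-\hat c)\hat v|^2\le C\vartheta|\hat\delta|^2=o_P(1).\tag{D.3}$$
Hence $\hat v^T\Sigma\hat v\to\lambda$, and the squared Mahalanobis distance along $\hat v$ tends to $a^2q^*$. This proves the first part.

Now suppose that $t_*<\tau_{\max}$. The largest root is at least $\tau_{\max}-o_P(1)$. On a small fixed neighborhood of $\lambda$, the roots are below $(t_*+\tau_{\max})/2$. So $\hat c$ stays away from $\lambda$. Since (D.3) still holds and $|(S-\lambda)v|\to0$, we get $\hat v^Tv\to0$. ∎

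*Proof of Proposition 1.* Let $\theta=S^{-1/2}\Gamma\Omega^{1/2}a$, $e_B=|\theta_B|^2$ and $n_B=d_B/n_2$. By normal and chi-square tail bounds, with probability tending to one all blocks satisfy
$$|x_B|^2=(e_B+n_B)\{1+O(\varrho)\},\qquad \theta_B^Tx_B=e_B+O(\varrho)(e_B+n_B).$$
A retained block has $e_B\ge\sqrt\varrho\,n_B/2$, so both errors are $o(e_B)$ there. A discarded block has $e_B\le2\sqrt\varrho\,n_B$. Consequently $\hat\theta^T\theta$ and $|\hat\theta|^2$ both equal $\Xi+o_P(1)$, where
$$\Xi=\sum_B\frac{e_B^2}{e_B+n_B}.$$

Since $|\bar X_1|\to0$ and $\|S-\Sigma\|\to0$, the conditional error of the rule is, up to $o_P(1)$, the Bayes error at squared Mahalanobis distance $\Xi$.

By the Cauchy–Schwarz inequality, merging blocks can only decrease $\Xi$. As $d=o(D)$, we may merge the blocks near each $\lambda_i$ into bins of width $\epsilon w$. Lemma 1(a), followed by $\epsilon\to0$, gives $\Xi\ge\sum_ia_i^2q_i^*-o_P(1)$. So the limiting error is at most $\operatorname{err}(q^*)$. The rule is equivariant, and Theorem 1 gives the reverse inequality. ∎

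## E Proof of Theorem 3

We may take the columns of $\Gamma$ to be eigenvectors of $\Sigma$. Let $v$ be one of them, with eigenvalue $\lambda$. Let $S$ be the reference covariance, and put
$$r=C_0D_+/p,\qquad W=(|\Sigma-\lambda|+r)^{-1/2},\qquad \delta=\|W(S-\Sigma)W\|,$$
where $C_0\ge1$ is a large constant.

For centered sub-Gaussian vectors with covariance $A$, the sample covariance has expected operator norm error at most $C_\kappa\{(\|A\|\operatorname{tr}A/N)^{1/2}+\operatorname{tr}A/N\}$ (Koltchinskii and Lounici, 2017). For $A=W\Sigma W$, the counting assumption gives $\|A\|\le\kappa/r$ and $\operatorname{tr}A\le Cp\log p/\max(1,r)$. Hence $\mathrm E\delta\le C/\sqrt{C_0}$.

Suppose that $\delta\le1/4$. Then $\Sigma-\delta W^{-2}\preceq S\preceq\Sigma+\delta W^{-2}$, and both bounds are increasing functions of $\Sigma$. By Weyl's monotonicity principle, $|\hat\sigma_j-\lambda|\le3r$ implies $|\sigma_j-\lambda|\le5r$. There are at most $20\kappa C_0D_+$ such indices.

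The singular values of $W(\Sigma-\lambda-ir)W$ are at least $2^{-1/2}$, and $Wv=v/\sqrt r$. A Neumann expansion gives
$$r\,v^T(S-\lambda-ir)^{-1}v=i+O(\delta).$$
Taking imaginary parts shows that the sample eigenvectors with $|\hat\sigma_j-\lambda|>r$ carry at most $C\delta$ of the squared norm of $v$.

For each $c\in r\mathbb Z\cap[0,\kappa+r]$, form the span of the sample eigenvectors with $|\hat\sigma_j-c|\le2r$. Keep it if its dimension is at most $20\kappa C_0D_+$, and take a $C_0^{-1}$-net of its unit ball. Add the zero vector. The $u$-tuples of these points form a list of at most $\exp(CD_+)$ matrices $\hat\Gamma$. By the preceding bounds, the expected distance from $\Gamma$ to this list tends to zero as $C_0\to\infty$.

Replacing $\Gamma$ by $\hat\Gamma$ changes the risk of an $L$-Lipschitz rule by at most $L\sqrt\kappa\,\|\hat\Gamma-\Gamma\|_F$. Also $\mathrm E|\hat\Gamma^TX|^2\le u\kappa$. By the Arzelà–Ascoli theorem, a finite family of maps $g$, depending only on $(\kappa,u,K,L,\epsilon)$, approximates the risk of every such rule within $\epsilon/4$.

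Minimize the empirical risk on the labeled sample over all pairs $(\hat\Gamma,g)$. The list is independent of that sample, so Hoeffding's inequality bounds the expected selection error by $C\sqrt{D_+/n}$. Choosing $C_0$ and then $n/D_+$ large completes the proof. ∎
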